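\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{recalled}{Theorem}
\renewcommand{\therecalled}{\Alph{recalled}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf A direct proof of exponential ergodicity\\ for the $\mathit{AD}(1,n)$ model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the exponential ergodicity theorem of Ben Alaya, Dahbi and
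Fathallah for the affine diffusion $\mathit{AD}(1,n)$ on $\R_+\times\R^n$. The initial value acts
on the law at time $t$ as an independent random translation. With high probability this
translation is small and leaves the first coordinate unchanged, so the Gaussian noise in the other
coordinates absorbs it. No stability theory of Markov processes, irreducibility or Lyapunov
inequality is needed. We also give short proofs of the stationarity theorem and of the asymptotic
normality of the maximum likelihood estimator in the subcritical case.
\end{abstract}

\section{Introduction}
Affine diffusions combine continuous state branching processes with processes of
Ornstein--Uhlenbeck type, see \cite{DFS}. In the $\mathit{AD}(1,n)$ model there is one branching
coordinate, a Cox--Ingersoll--Ross (CIR) process, which drives the variance of $n$ further
coordinates. With $d=n+1$, the process $Z=(Y,X)$ takes values in $\D=\R_+\times\R^n$ and solves
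\begin{equation}\label{model}
\begin{cases}
\mathrm{d}Y_t=(a-bY_t)\dd t+\sigma\sqrt{Y_t}\dd B^1_t,\\
\mathrm{d}X_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,\tilde\rho\dd B_t.
\end{cases}
\end{equation}
Here $B$ is a standard $d$-dimensional Brownian motion independent of $Z_0\in\D$, $a\ge0$,
$b\in\R$, $m,\kappa\in\R^n$, $\theta$ is a real $n\times n$ matrix, $\sigma>0$, and
$\tilde\rho=[\rho_{J1}\ \rho_{JJ}]$ with $\rho_{J1}\in\R^n$ and $\rho_{JJ}$ an invertible
$n\times n$ matrix. Such equations describe interest rates and stochastic volatility, and their
ergodicity is the basis for estimating the drift from one long trajectory.

For $n=1$, stationarity and exponential ergodicity were proved by Barczy et al.\ \cite{BDLP} and
by Bolyog and Pap \cite{BP}. Ben Alaya, Dahbi and Fathallah \cite{BDF} obtained both for every
$n$ and applied them to the maximum likelihood estimator (MLE). These ergodicity proofs, like the
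later one for the double Heston model \cite{BDF2}, rest on the Foster--Lyapunov theorem of Meyn
and Tweedie \cite{MT}. To apply it, \cite{BDF} decorrelates the noise, checks that $Z$ is a right
process, shows that compact sets are petite by means of the Bessel form of the CIR density, and
tunes a Lyapunov function. The stationary law is found there through an auxiliary affine process
of dimension $1+n+n^2$.

For general affine processes, Jin et al.\ \cite{JKR} identified the limit law. Friesen, Jin and
R\"udiger \cite{FJR} proved exponential convergence in Wasserstein distances, as did Bao and Wang
\cite{BW} for two-factor models. The total variation theorem of Friesen et al.\ \cite{FJKR}
requires a rank condition on the constant part of the diffusion matrix, which is zero in
\eqref{model}.

Our method borrows from several sources. The convolution decomposition of the transition kernel
is used in \cite{JKR,FJR}, and \cite{FJR} combines it with a moment decay estimate like ours. Li
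and Ma \cite{LM} bound total variation by the survival probability of a branching process. The
closest argument is that of Chen and Li \cite{CL}, who join this bound to translation estimates
of the kind used by Wang \cite{Wang}. Their preprint treats $n=1$ and the unweighted distance,
with smoothing supplied by jumps. Chen and Ma \cite{CM} use conditioning and negative moments of
$\int Y_s\dd s$ for one-dimensional branching processes with jumps. The conditional normality of
$X$ serves in \cite{BDLP,BDF} to prove irreducibility. What we add is that conditional normality
and Jensen's inequality give a translation estimate at once, for every $a>0$, and that this
single estimate yields the full weighted theorem. Only laws at a fixed time are compared, so no
coupling of paths has to be built.

The aim of this paper is thus a simpler proof of \cite[Theorem 4.1]{BDF}, together with the
stationarity theorem that precedes it and the subcritical limit theorem that follows from it.
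Section~2 contains the notation and the decomposition of the transition kernel. Section~3
identifies the stationary law. In Section~4 we prove the main theorem,
\[
\sup_{|g|\le V+1}\bigl|\E(g(Z_t)\mid Z_0=z)-\E g(Z_\infty)\bigr|\le C_r\,(V(z)+1)\,e^{-\delta t},
\qquad V(y,x)=y^2+r|x|^2,
\]
and the strong law of large numbers. The proof gives an explicit $\delta$, allows every $r>0$ and
does not need $\theta$ to be diagonalizable. Section~5 treats the MLE, and an appendix recalls
three classical limit theorems. The first-moment classification and the supercritical result of
\cite{BDF} are independent of these theorems and are not considered here.

\section{Preliminary}
We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $z=(y,x)$ for a point
of $\D$, and $w(z)=1+|z|^2$. For a signed measure $\nu$ we put $\nu(g)=\int g\dd\nu$ and
\[
\|\nu\|=\sup_{|g|\le1}|\nu(g)|,\qquad \|\nu\|_w=\sup_{|g|\le w}|\nu(g)|=\int w\dd|\nu|.
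\]
Throughout the paper we assume that
\begin{equation}\tag{H}\label{H}
b>0\quad\text{and all eigenvalues of $\theta$ have positive real part.}
\end{equation}
This covers the diagonalizable positive definite matrices of \cite{BDF}. Fix $\gamma>0$ strictly
smaller than $b$ and than these real parts. The letter $C$ denotes finite constants that depend
only on the coefficients of \eqref{model} and on $\gamma$.

In matrix form, \eqref{model} reads
\[
\mathrm{d}Z_t=(c-AZ_t)\dd t+\sqrt{Y_t}\,\rho\dd B_t,\qquad
c=\begin{pmatrix}a\\m\end{pmatrix},\quad
A=\begin{pmatrix}b&0\\ \kappa&\theta\end{pmatrix},\quad
\rho=\begin{pmatrix}\sigma&0\\ \rho_{J1}&\rho_{JJ}\end{pmatrix},
\]
and $|e^{-t\theta}|\le|e^{-tA}|\le Ce^{-\gamma t}$. The CIR equation has a pathwise unique
nonnegative strong solution, which never vanishes if $Y_0>0$ and $2a\ge\sigma^2$
\cite[Chapter IV, Section 8]{IW}. Given $Y$, the equation for $X$ is linear. Hence $Z$ is a well
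defined Markov process, whose kernel we denote by $P_t(z,\cdot)$, and
\begin{equation}\label{voc}
Z_t=e^{-tA}Z_0+\int_0^te^{-sA}c\dd s+\int_0^t\sqrt{Y_s}\,e^{-(t-s)A}\rho\dd B_s .
\end{equation}

Let $\mathcal U$ be the set of $u=(u_1,i\mu)$ with $\re u_1\le0$ and $\mu\in\R^n$. For such $u$,
set $v_t=e^{-t\theta^\T}\mu$ and $F_t=-i\kappa^\T v_t-\frac12|\tilde\rho^\T v_t|^2$, and consider
the Riccati equation
\begin{equation}\label{riccati}
\K_t'=\frac{\sigma^2}{2}\K_t^2-\bigl(b-i\sigma\rho_{J1}^\T v_t\bigr)\K_t+F_t,\qquad \K_0=u_1 .
\end{equation}
This is equation (10) of \cite{BDF}, written without Kronecker products. In terms of
$\psi_t=(\K_t,iv_t)$ and the first basis vector $e_1$, it becomes
\begin{equation}\label{psi}
\psi_t'=-A^\T\psi_t+\tfrac12(\psi_t^\T\rho\rho^\T\psi_t)\,e_1,\qquad\psi_0=u .
\end{equation}
We first prove the classical affine transform formula \cite{DFS}, with a decay bound.

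\begin{proposition}\label{transform}
For $u\in\mathcal U$, equation \eqref{riccati} has a unique solution on $\R_+$. Moreover
$\psi_t\in\mathcal U$, $|\psi_t|\le C(|u|+|u|^2)e^{-\gamma t}$, and
\begin{equation}\label{affine}
\E\bigl(e^{u^\T Z_t}\mid Z_0=z\bigr)=\exp\Bigl(\int_0^tc^\T\psi_s\dd s+\psi_t^\T z\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Consider the unique maximal solution and put $k=\re\K$. Since
$\re(\psi^\T\rho\rho^\T\psi)=\sigma^2k^2-|\rho^\T\im\psi|^2$, equation \eqref{psi} gives
$k'\le(\sigma^2k/2-b)k$. Thus $k_t\exp\int_0^t(b-\sigma^2k_s/2)\dd s$ is nonincreasing, and
$k\le0$. Now read \eqref{riccati} as the linear equation $\K'=-L\K+F$, where
$L=b-i\sigma\rho_{J1}^\T v-\sigma^2\K/2$ has real part at least $b$. We get
\[
|\K_t|\le e^{-bt}|u_1|+\int_0^te^{-b(t-s)}|F_s|\dd s\le C(|u|+|u|^2)e^{-\gamma t},
\]
which also excludes explosion. By It\^o's formula and \eqref{psi}, the process
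$\exp(\int_0^{t-s}c^\T\psi_r\dd r+\psi_{t-s}^\T Z_s)$, $s\in[0,t]$, is a local martingale. Its
modulus is at most $1$, so its expectations at $s=0$ and $s=t$ agree. This is \eqref{affine}.
\end{proof}

The two terms in the exponent of \eqref{affine} belong to two processes. Let $R$ solve
\eqref{model} with $R_0=0$. Given $z=(y,x)\in\D$, let $H$ be an independent solution of the same
equation with $c$ replaced by $0$ and with $H_0=z$. Their first coordinates are denoted by $R^1$
and $H^1$. Put
\[
\alpha=\frac{2a}{\sigma^2},\qquad \beta_t=\frac{\sigma^2}{2b}(1-e^{-bt}).
\]

\begin{proposition}\label{split}
Let $a>0$. For $t>0$ and $z\in\D$:
\begin{enumerate}
\item[1)] $R_t+H_t$ has law $P_t(z,\cdot)$;
\item[2)] $R^1_t$ has the Gamma law with shape $\alpha$ and scale $\beta_t$, and
$\PP(H^1_t>0)\le ye^{-bt}/\beta_t$;
\item[3)] $\sup_{s\ge0}\E|R_s|^q<\infty$ for every $q\ge2$, and $\E|H_t|^2\le Cw(z)e^{-\gamma t}$.
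\end{enumerate}
\end{proposition}

\begin{proof}
1) The function $\psi$ depends neither on $c$ nor on $z$. So \eqref{affine} is the product of the
transforms of $R_t$ and $H_t$.

2) For $u=(-\lambda,0)$ with $\lambda\ge0$, the solution of \eqref{riccati} is
$\K_t=-\lambda e^{-bt}/(1+\lambda\beta_t)$. Hence
\[
\E e^{-\lambda R^1_t}=(1+\lambda\beta_t)^{-\alpha},\qquad
\E e^{-\lambda H^1_t}=\exp\Bigl(-\frac{\lambda ye^{-bt}}{1+\lambda\beta_t}\Bigr).
\]
The first expression is the Gamma transform. Letting $\lambda\to\infty$ in the second gives
$\PP(H^1_t=0)=\exp(-ye^{-bt}/\beta_t)$, and differentiating it at $0$ gives $\E H^1_t=ye^{-bt}$.

3) Apply the Burkholder--Davis--Gundy and Minkowski inequalities to \eqref{voc} for $R$, and the
It\^o isometry to \eqref{voc} for $H$:
\begin{align*}
\|R_t\|_{L^q}^2&\le C+C_q\int_0^te^{-2\gamma(t-s)}\|R^1_s\|_{L^{q/2}}\dd s,\\
\E|H_t|^2&\le Ce^{-2\gamma t}|z|^2+C\int_0^te^{-2\gamma(t-s)}ye^{-bs}\dd s .
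\end{align*}
The Gamma moments are bounded in $s$, and $b>\gamma$. Both claims follow.
\end{proof}

\section{Stationarity}
The following result is \cite[Theorem 3.1]{BDF} under the weaker assumption \eqref{H}. See
\cite{BDLP,BP} for $n=1$ and \cite{JKR} for general affine processes.

\begin{theorem}\label{stationarity}
Assume \eqref{H} and $a\ge0$.
\begin{enumerate}
\item[1)] For every initial law, $Z_t$ converges in distribution to a vector
$Z_\infty=(Y_\infty,X_\infty)$. Its law $\pi$ is given, for $\re\lambda\ge0$ and $\mu\in\R^n$, by
\begin{equation}\label{limit}
\E e^{-\lambda Y_\infty+i\mu^\T X_\infty}
=\exp\Bigl(a\int_0^\infty\K_s\dd s+i\mu^\T\theta^{-1}m\Bigr),
\end{equation}
where $\K$ solves \eqref{riccati} with $u=(-\lambda,i\mu)$.
\item[2)] If $Z_0$ has law $\pi$, then $Z$ is strictly stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By Proposition \ref{transform} and bounded convergence, $\E e^{u^\T Z_t}$ tends to
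$\exp\int_0^\infty c^\T\psi_s\dd s$, which is the right side of \eqref{limit}. The exponent has
modulus at most $C(|u|+|u|^2)$, so the limit is continuous at $u=0$. L\'evy's continuity theorem
gives weak convergence to a law $\pi$ on the closed set $\D$. Formula \eqref{limit} holds on all
of $\mathcal U$ because $g_u(z)=e^{u^\T z}$ is bounded and continuous on $\D$.

2) By \eqref{affine}, $P_tg_u$ is bounded and continuous too. Therefore
$\pi(P_tg_u)=\lim_{s\to\infty}P_{s+t}g_u(0)=\pi(g_u)$. Thus $\pi P_t=\pi$, and the Markov
property gives strict stationarity.
\end{proof}

\section{Exponential Ergodicity}
We come to the main theorem, which is \cite[Theorem 4.1]{BDF} with an explicit rate. We do not
claim that this rate is optimal.

\begin{theorem}\label{ergodicity}
Assume \eqref{H} and $a>0$, and put $p=\min(1,\alpha)$ and $\delta=p\gamma/4$. Let $r>0$ and
$V(y,x)=y^2+r|x|^2$. There is $C_r<\infty$ such that, for all $t\ge0$ and $z\in\D$,
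\begin{equation}\label{exp}
\sup_{|g|\le V+1}\bigl|\E(g(Z_t)\mid Z_0=z)-\E g(Z_\infty)\bigr|\le C_r\,(V(z)+1)\,e^{-\delta t},
\end{equation}
the supremum being over Borel functions. Moreover, for every initial law and every Borel function
$f$ with $\E|f(Z_\infty)|<\infty$,
\begin{equation}\label{lln}
\lim_{T\to\infty}\frac1T\int_0^Tf(Z_s)\dd s=\E f(Z_\infty)
\end{equation}
almost surely on the event that these integrals exist, that is, that $s\mapsto f(Z_s)$ is locally
integrable on $[0,\infty)$.
\end{theorem}

The existence of the integrals is left implicit in \cite{BDF}. It is automatic for locally bounded
$f$ and cannot be dispensed with in general, see Remark \ref{proviso}. The proof of the theorem
rests on one lemma, which we prove afterwards.

\begin{lemma}\label{shift}
For $t\ge2$, $h\in\R^n$ and Borel $g$ with $|g|\le1$,
\[
\bigl|\E g\bigl(R_t+(0,h)\bigr)-\E g(R_t)\bigr|\le C|h|^p .
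\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{ergodicity}]
Let $\eta=P_t(z,\cdot)$ and $\nu=P_t(0,\cdot)$ be the laws of $R_t+H_t$ and $R_t$.

\medskip\noindent\textbf{Step 1: total variation.}
Let $t\ge2$ and condition on $H_t$, which is independent of $R_t$. We use Lemma \ref{shift} if
$H^1_t=0$ and the trivial bound $2$ otherwise. By Proposition \ref{split},
\[
\|\eta-\nu\|\le2\,\PP(H^1_t>0)+C\,\E|H_t|^p
\le Cye^{-bt}+C\bigl(w(z)e^{-\gamma t}\bigr)^{p/2}\le Cw(z)e^{-2\delta t}.
\]
Since $\|\eta-\nu\|\le2$, the final bound also holds for $t\le2$.

\medskip\noindent\textbf{Step 2: the weight.}
As in Scheff\'e's lemma, write $|\eta-\nu|=(\eta-\nu)+2(\nu-\eta)^+$. The measure $(\nu-\eta)^+$
is at most $\nu$, and its mass is at most $\|\eta-\nu\|$. The Cauchy--Schwarz inequality,
Proposition \ref{split} and Step~1 give
\begin{align*}
\|\eta-\nu\|_w&\le\E\bigl(|H_t|^2+2R_t^\T H_t\bigr)+2\bigl(\E\,w(R_t)^2\bigr)^{1/2}\|\eta-\nu\|^{1/2}\\
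&\le Cw(z)e^{-\gamma t/2}+Cw(z)^{1/2}e^{-\delta t}\le Cw(z)e^{-\delta t}.
\end{align*}
By Fatou's lemma, $\pi(w)\le\sup_t\E\,w(R_t)<\infty$. Integrating the last estimate against
$\pi(\mathrm{d}z)$ and using $\pi P_t=\pi$, we find $\|\pi-\nu\|_w\le Ce^{-\delta t}$. Hence
$\|P_t(z,\cdot)-\pi\|_w\le Cw(z)e^{-\delta t}$. This is \eqref{exp}, because $(V+1)/w$ lies
between $\min(1,r)$ and $\max(1,r)$.

\medskip\noindent\textbf{Step 3: the strong law.}
The argument is standard. Let $\mathcal E$ be a measurable set of continuous paths that is
invariant under all time shifts, and let $\varphi(z)=\PP(Z\in\mathcal E\mid Z_0=z)$. By the Markov
property and \eqref{exp}, $\varphi(z)=P_t\varphi(z)\to\pi(\varphi)$, so $\varphi$ is constant.
Since $\varphi(Z_t)=\PP(Z\in\mathcal E\mid Z_s,\,s\le t)$ converges almost surely to
$\mathbf 1_{\{Z\in\mathcal E\}}$, the constant is $0$ or $1$. Thus the stationary process is
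ergodic, and $\PP(Z\in\mathcal E)$ does not depend on the initial law.

Now take for $\mathcal E$ the set of paths $\omega$ such that, for some integer $j$, the function
$f(\omega_s)$ is locally integrable on $[j,\infty)$ and $T^{-1}\int_j^Tf(\omega_s)\dd s\to\pi(f)$.
This set is shift invariant. By Birkhoff's theorem (Theorem \ref{birkhoff}) it has probability one
for the initial law $\pi$, hence for every initial law. Adding $T^{-1}\int_0^jf(Z_s)\dd s$ gives
\eqref{lln}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shift}]
Put $I=\int_{t-1}^tR^1_s\dd s$. Since $p/2<\alpha$ and $t-1\ge1$, Jensen's inequality and the
Gamma law give
\begin{equation}\label{negative}
\E I^{-p/2}\le\int_{t-1}^t\E(R^1_s)^{-p/2}\dd s
\le\beta_1^{-p/2}\,\frac{\Gamma(\alpha-p/2)}{\Gamma(\alpha)}<\infty .
\end{equation}
Condition on the whole path of $B^1$. This fixes $R^1$, while $(B^2,\dots,B^d)$ remains a Brownian
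motion. By \eqref{voc} and the block form of $A$ and $\rho$, the last $n$ coordinates of $R_t$ are
then Gaussian with covariance
\[
\Sigma=\int_0^tR^1_s\,e^{-(t-s)\theta}\rho_{JJ}\rho_{JJ}^\T e^{-(t-s)\theta^\T}\dd s .
\]
The matrices $e^{-s\theta}\rho_{JJ}$, $0\le s\le1$, have uniformly bounded inverses, so the
smallest eigenvalue of $\Sigma$ is at least $I/C$. Hence
$\ell:=|\Sigma^{-1/2}h|\le C|h|I^{-1/2}$. A linear change of variables shows that, with $\xi$
standard normal,
\[
\|\mathcal N(h,\Sigma)-\mathcal N(0,\Sigma)\|=\|\mathcal N(\ell,1)-\mathcal N(0,1)\|
=2\,\PP(|\xi|\le\ell/2)\le\min(2,\ell)\le2\ell^p .
\]
The conditional expectations of $g(R_t+(0,h))$ and $g(R_t)$ therefore differ by at most
$C|h|^pI^{-p/2}$. Take expectations and use \eqref{negative}.
\end{proof}

\begin{remark}\label{proviso}
Formula \eqref{lln} cannot hold on a path for which the integrals do not exist, and
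$f\in L^1(\pi)$ does not rule this out. Let $n\ge2$ and
$f(z)=|z-z_0|^{-5/2}\mathbf 1_{\{0<|z-z_0|\le1\}}$. Since $d>5/2$, Fubini's theorem shows that
$\pi(f)<\infty$ for Lebesgue almost every $z_0$. Start $Z$ at such a point with $y_0>0$. The paths
are locally $2/5$-H\"older, and by the occupation formula $Y_s\ne y_0$ for almost every $s$. So
$f(Z_s)\ge\varepsilon/s$ for almost every small $s$, with a random $\varepsilon>0$, and
$\int_0^Tf(Z_s)\dd s=\infty$ for all $T>0$.
\end{remark}

\section{Maximum likelihood estimation}
We finish with the statistical consequence, following the martingale argument of \cite{BDF}. In
this section $a>\sigma^2/2$ and $Y_0>0$ almost surely, so that $Y$ stays positive. The drift is
$c-Az=\Lambda(z)\tau$, where
\begin{gather*}
\tau=(a,b,m_1,\kappa_1,\theta_{11},\dots,\theta_{1n},\dots,m_n,\kappa_n,\theta_{n1},\dots,\theta_{nn})^\T,\\
\Lambda(z)=\begin{pmatrix}(1,-y)&0\\0&\mathbf I_n\otimes(1,-z^\T)\end{pmatrix}.
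\end{gather*}
For $y>0$ put $S(z)=y\rho\rho^\T$ and $Q(z)=\Lambda(z)^\T S(z)^{-1}\Lambda(z)$.

\subsection{Existence and uniqueness of the MLE}
Up to an additive constant, the log-likelihood is the quadratic function
$\vartheta\mapsto\vartheta^\T N_T-\frac12\vartheta^\T G_T\vartheta$, where
\[
N_T=\int_0^T\Lambda(Z_s)^\T S(Z_s)^{-1}\dd Z_s,\qquad G_T=\int_0^TQ(Z_s)\dd s .
\]

\begin{proposition}\label{existence}
For each $T>0$, the matrix $G_T$ is almost surely positive definite. Hence this function has the
unique maximizer $\tau_T^\star=G_T^{-1}N_T$.
\end{proposition}

\begin{proof}
Suppose that $\vartheta^\T G_T\vartheta=0$ with $\vartheta\ne0$. Then $\Lambda(Z_s)\vartheta=0$ on
$[0,T]$. Some coordinate of $\Lambda(z)\vartheta$ is a nonzero affine function of $z$, so the path
lies in an affine hyperplane. This event has probability zero. Indeed, along a suitable sequence
of partitions of $[0,T]$, the sums $\sum\Delta Z\,\Delta Z^\T$ converge almost surely to the
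invertible matrix $\rho\rho^\T\int_0^TY_s\dd s$.
\end{proof}

\subsection{Consistency and asymptotic behavior of the MLE: subcritical case}
The next statement contains \cite[Proposition 5.2 and Theorem 5.1]{BDF}.

\begin{theorem}
Assume \eqref{H}, $a>\sigma^2/2$ and $\PP(Y_0>0)=1$. Then $\mathcal I=\E Q(Z_\infty)$ is finite
and positive definite. As $T\to\infty$, $\tau_T^\star\to\tau$ almost surely and
$\sqrt T(\tau_T^\star-\tau)\to\mathcal N(0,\mathcal I^{-1})$ in distribution.
\end{theorem}

\begin{proof}
Letting $t\to\infty$ in Proposition \ref{split} shows that $Z_\infty$ has moments of all orders
and that $Y_\infty$ is Gamma with shape $\alpha>1$. In particular $\E Y_\infty^{-q}<\infty$ for
$1<q<\alpha$. Since $|Q(z)|\le Cw(z)/y$, H\"older's inequality shows that $Q(Z_\infty)$ is
integrable. For the stationary process $\mathcal I=\E G_1$, which is positive definite by
Proposition \ref{existence}.

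The function $s\mapsto Q(Z_s)$ is continuous, so \eqref{lln} gives $G_T/T\to\mathcal I$ almost
surely. Finally,
\[
\tau_T^\star-\tau=G_T^{-1}M_T,\qquad
M_T=\int_0^TY_s^{-1/2}\bigl(\rho^{-1}\Lambda(Z_s)\bigr)^\T\dd B_s,\qquad\langle M\rangle_T=G_T .
\]
Theorem \ref{slln}, applied to each coordinate, gives $M_T/T\to0$ almost surely, hence
consistency. Theorem \ref{clt} gives $M_T/\sqrt T\to\mathcal N(0,\mathcal I)$ in distribution, and
Slutsky's lemma concludes.
\end{proof}

\section*{Appendix}
We state the three classical limit theorems in the form in which they were used.

\begin{recalled}[Birkhoff, see \cite{Kal}]\label{birkhoff}
Let $Z$ be a continuous stationary process whose shift invariant events have probability $0$ or
$1$. If $f$ is Borel and $\E|f(Z_0)|<\infty$, then almost surely $f(Z_s)$ is locally integrable
and $T^{-1}\int_0^Tf(Z_s)\dd s\to\E f(Z_0)$.
\end{recalled}

\begin{recalled}[see \cite{LS}]\label{slln}
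If $M$ is a real continuous local martingale with $M_0=0$ and $\langle M\rangle_T\to\infty$ almost
surely, then $M_T/\langle M\rangle_T\to0$ almost surely.
\end{recalled}

\begin{recalled}[{\cite[Theorem 4.1]{vZ}}]\label{clt}
If $M$ is a vector-valued continuous local martingale with $M_0=0$, and $\langle M\rangle_T/T$
converges in probability to a deterministic matrix $\mathcal I$, then
$M_T/\sqrt T\to\mathcal N(0,\mathcal I)$ in distribution.
\end{recalled}

\end{document}
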